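# A Short Proof of Quadratic Convergence for Sℓ₁LP in the Fully Determined Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the trust-region sequential ℓ₁-linear programming (Sℓ₁LP) method that Kim and Wright use to restore feasibility in power systems. Their main theorem states that the method converges quadratically to a fully determined solution at which strict complementarity holds. We derive this theorem from one inequality: the distance from any point of the box to the solution is bounded by a multiple of the sum of two model gaps. Evaluating the inequality at the trial point and at the current iterate gives both the rate and the acceptance of the step. The same argument gives superlinear convergence for continuously differentiable constraints. We also give a short proof of their global convergence theorem, and use it to remove the condition on the trust-region radius from the local result.

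**Keywords:** composite nonsmooth optimization, sequential linear programming, trust-region methods, strong uniqueness

## 1 Introduction

Consider a nonlinear program whose active constraints at a solution $x^*$ form a square nonsingular system. Such solutions are common when load is shed from a damaged power grid. Kim and Wright (2014, Theorem 6) showed that their Sℓ₁LP algorithm then converges quadratically, although it uses only first derivatives. A proof has to establish that the linear programming (LP) step lands very close to $x^*$. It must also establish that the algorithm accepts this step and does not shrink the trust region. We obtain both facts from one elementary estimate.

### 1.1 Our Approach

Let $\phi$ be the penalty function, and let $M(x,y)$ be its model, built at $x$ and evaluated at $y$. We show that there is $\sigma>0$ such that

$$
\sigma\|y-x^*\|\le [M(x,y)-\phi(x^*)]+[M(x,x^*)-\phi(x^*)] \tag{1}
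$$

for all $x$ near $x^*$ and **all** $y$ that satisfy the bounds. When the two model values are added, the triangle inequality cancels the constant term of the linearization. Thus (1) has no remainder to estimate, and $y$ need not be localized in advance.

The second bracket in (1) is the Taylor error of the model at $x^*$. If $x^*$ lies in the trust region and $y$ solves the subproblem, the first bracket is no larger than the second, which gives the rate. The choice $y=x$ shows that the expected reduction is of first order in $\|x-x^*\|$, which gives acceptance.

### 1.2 Previous Work

The closest earlier proofs take one of two routes.

The first identifies the LP step with a Newton step for the active constraints. Kim and Wright (2014) construct this step, construct multipliers for it, and verify their signs and the inactive bounds (their Lemma 4). They next prove that the LP has no other solution (Lemma 5). A further calculation controls the agreement ratio (Theorem 6). Messerer et al. (2021) and Kiessling et al. (2022) also use the Newton interpretation. Our proof needs no subproblem multipliers, active-set identification, or uniqueness argument.

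The second route uses *strong uniqueness*, that is, linear growth away from the minimizer. Its role in fast convergence was developed by Cromme (1978), Jittorntrum and Osborne (1980), and Womersley (1985), and was extended to weak sharp minima by Burke and Ferris (1995). Our proof belongs to this tradition. The use of linear growth, and the comparison of the trial point with $x^*$, are classical ideas.

For penalty methods with trust regions, Zhang et al. (1985) proved global convergence, and Zhang (1989) proved a superlinear rate for convergent sequences. Luo et al. (2024), correcting Mao et al. (2018), assemble this route in stages. They start from separate growth lemmas for the objective and its linearization. They then prove that steps are small and that the whole sequence converges, and appeal to Zhang (1989) for the ratio test and the rate. In our proof, growth, step size, rate, and acceptance are all read from (1). This reduction is our contribution; we do not claim the convergence phenomena as new. Our account of the older journal papers rests on summaries and later descriptions, so individual estimates may have precedents there.

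### 1.3 Outline

Section 2 states the problem and the hypotheses. Section 3 describes the algorithm and proves global and local convergence. The complete proof of the main theorem is in Subsection 3.3, which does not use Subsection 3.2. Section 4 removes the condition on the radius.

## 2 Formulation and Notation

We first record the setting of Kim and Wright (2014), and then fix some conventions.

### 2.1 Problem Formulation and Optimality Conditions

Let $p\in\mathbb R^n$, let $c:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $\nabla c$, and let $\Omega=\{x\mid \underline x\le x\le\overline x\}$. The problem of minimizing $p^Tx$ subject to $c(x)=0$ and $x\in\Omega$ is treated through the penalty formulation

$$
\min_{x\in\Omega}\ \phi(x):=p^Tx+\omega\|c(x)\|_1,\qquad \omega>0. \tag{2}
$$

For $x^*\in\Omega$, define the active sets

$$
\underline{\mathcal A}=\{i\mid x_i^*=\underline x_i\},\qquad
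\overline{\mathcal A}=\{i\mid x_i^*=\overline x_i\},\qquad
\mathcal A=\underline{\mathcal A}\cup\overline{\mathcal A}.
$$

The hypotheses that Kim and Wright place on $x^*$ are as follows.

**Assumption 1.** *(a) The point $x^*\in\Omega$ is fully determined: $c(x^*)=0$, and the vectors $\nabla c_j(x^*)$, $j=1,\dots,m$, together with the coordinate vectors $e_i$, $i\in\mathcal A$, form a basis of $\mathbb R^n$.*

*(b) The first-order conditions for (2) hold with strict complementarity. That is,*

$$
p+\omega\nabla c(x^*)^T\lambda-\mu-\nu=0, \tag{3}
$$

*where $\mu$ vanishes outside $\underline{\mathcal A}$, $\nu$ vanishes outside $\overline{\mathcal A}$, and for some $\gamma>0$,*

$$
|\lambda_j|\le1-\gamma\ \ (j=1,\dots,m),\qquad
\mu_i\ge\gamma\ \ (i\in\underline{\mathcal A}),\qquad
\nu_i\le-\gamma\ \ (i\in\overline{\mathcal A}). \tag{4}
$$

For the quadratic rate we also need

$$
\nabla c(x)-\nabla c(x^*)=O(\|x-x^*\|). \tag{5}
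$$

Kim and Wright use (5) in their proof without listing it as a hypothesis. It holds whenever $\nabla c$ is locally Lipschitz, and in particular for the AC power flow equations.

### 2.2 Other Notation

We write $\|\cdot\|$ for the $\ell_\infty$-norm, and $y_{\mathcal A}$ for the subvector of $y$ indexed by $\mathcal A$. The normal cone to $\Omega$ is $N_\Omega$, and $\partial$ denotes the convex subdifferential. Rates of convergence are Q-rates; superlinear and quadratic rates do not depend on the norm.

## 3 Sequential ℓ₁-Linear Programming (Sℓ₁LP)

After describing the method, we treat its global behavior in Subsection 3.2 and prove the main theorem in Subsection 3.3.

### 3.1 Algorithm Description

We express the model in terms of the trial point:

$$
M(x,y):=p^Ty+\omega\|c(x)+\nabla c(x)(y-x)\|_1,\qquad\text{so that } M(x,x)=\phi(x).
$$

The parameters satisfy $0<\underline\rho<\underline\eta<\tfrac12<\overline\eta<1$ and $0<c_2<1<c_1$. The method starts from $x^0\in\Omega$ and $\Delta^0\in(0,\overline\Delta]$.

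**Algorithm 1 (Sℓ₁LP).** For $k=0,1,2,\dots$:

1. Let $y^k$ be any solution of
$$
\min_y\ M(x^k,y)\quad\text{subject to}\quad y\in\Omega,\quad \|y-x^k\|\le\Delta^k. \tag{6}
$$
2. Compute the expected reduction and the agreement ratio,
$$
\pi^k=\phi(x^k)-M(x^k,y^k)\ge0,\qquad \rho^k=\frac{\phi(x^k)-\phi(y^k)}{\pi^k}.
$$
3. Set $x^{k+1}=y^k$ if $\rho^k\ge\underline\rho$, and $x^{k+1}=x^k$ otherwise.
4. Set $\Delta^{k+1}=c_2\Delta^k$ if $\rho^k<\underline\eta$, set $\Delta^{k+1}=\min\{c_1\Delta^k,\overline\Delta\}$ if $\rho^k>\overline\eta$, and set $\Delta^{k+1}=\Delta^k$ otherwise.

We omit the stopping tests, since our statements are asymptotic. If $\pi^k=0$, then $x^k$ itself solves (6) and an implementation stops. We represent this case by taking $y^k=x^k$ and $\rho^k=1$.

The iterates lie in $\Omega$, the values $\phi(x^k)$ are nonincreasing, and

$$
\rho^k\ge\tfrac12\quad\Longrightarrow\quad x^{k+1}=y^k\ \text{ and }\ \Delta^{k+1}\ge\Delta^k. \tag{7}
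$$

### 3.2 Global Convergence Properties

In this subsection only, we work in the generality of Kim and Wright (2014, Theorem 3). The set $\Omega$ is any convex polyhedron, and $\omega\|\cdot\|_1$ is replaced in $\phi$ and $M$ by a maximum $h$ of finitely many affine functions. The argument is a compact form of standard trust-region reasoning; compare Yuan (1985).

Let $y\in\Omega$ and $R\ge\max\{\Delta^k,\|y-x^k\|\}$. The point $x^k+(\Delta^k/R)(y-x^k)$ is feasible for (6), so convexity of $M(x^k,\cdot)$ gives

$$
\frac{\pi^k}{\Delta^k}\ge\frac{\phi(x^k)-M(x^k,y)}{R}. \tag{8}
$$

**Lemma 2.** *If $\{x^k\}$ is bounded, then $\liminf_k\pi^k/\Delta^k=0$.*

*Proof.* Suppose that $\pi^k\ge\beta\Delta^k$ for some $\beta>0$ and all large $k$. The values $\phi(x^k)$ are monotone and bounded, so $\delta^k:=\phi(x^k)-\phi(x^{k+1})\to0$. For large $k$, an accepted step has $\delta^k\ge\underline\rho\beta\Delta^k$ and $\Delta^{k+1}\le c_1\Delta^k$, while a rejected step has $\Delta^{k+1}=c_2\Delta^k$. In both cases,

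$$
\Delta^{k+1}\le c_2\Delta^k+\frac{c_1}{\underline\rho\beta}\,\delta^k .
$$

Since the radii are bounded and $c_2<1$, taking upper limits gives $\Delta^k\to0$.

Now $h$ is Lipschitz and $\nabla c$ is uniformly continuous on bounded sets, so $\phi(y^k)-M(x^k,y^k)=o(\Delta^k)$. Hence $\rho^k\to1$. By (7), the positive radii are eventually nondecreasing, which contradicts $\Delta^k\to0$. ∎

**Theorem 3.** *If $\{x^k\}$ is bounded, it has an accumulation point $x^\infty$ such that*

$$
0\in p+\nabla c(x^\infty)^T\partial h(c(x^\infty))+N_\Omega(x^\infty).
$$

*Proof.* Choose a subsequence along which $\pi^k/\Delta^k\to0$ and $x^k\to x^\infty\in\Omega$. For a fixed $y\in\Omega$, one value of $R$ serves in (8) for all $k$. In the limit we obtain $M(x^\infty,y)\ge\phi(x^\infty)$. Thus $x^\infty$ minimizes the finite convex function $f=M(x^\infty,\cdot)$ over $\Omega$.

The subdifferential sum rule gives $0\in\partial f(x^\infty)+N_\Omega(x^\infty)$, and the affine chain rule gives $\partial f(x^\infty)=p+\nabla c(x^\infty)^T\partial h(c(x^\infty))$. Both rules apply because $h$ is convex and finite everywhere (Rockafellar 1970, Theorems 23.8 and 23.9). ∎

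### 3.3 Fast Local Convergence in the Fully Determined Case

We return to (2) and translate the variables so that $x^*=0$. We also subtract the constant $p^Tx^*$ from $\phi$ and $M$, which does not affect the algorithm. Then $c(0)=0$ and $\phi(0)=0$. The value of the model at the solution is

$$
E(x):=M(x,0)=\omega\|c(x)-\nabla c(x)x\|_1
=\omega\Big\|\int_0^1[\nabla c(tx)-\nabla c(x)]\,x\,dt\Big\|_1 .
$$

Therefore

$$
E(x)=o(\|x\|),\qquad\text{and}\qquad E(x)=O(\|x\|^2)\ \text{ if (5) holds}. \tag{9}
$$

The following lemma is inequality (1) in these coordinates.

**Lemma 4.** *Under Assumption 1, there is $\sigma>0$ such that for all $x$ near $0$ and all $y\in\Omega$,*

$$
\sigma\|y\|\le M(x,y)+E(x). \tag{10}
$$

*Proof.* Let $J=\nabla c(0)$. By Assumption 1(a), $\gamma(\omega\|Jy\|_1+\|y_{\mathcal A}\|_1)$ is a norm of $y$, so it is at least $2\sigma\|y\|$ for some $\sigma>0$. For $x$ near $0$, continuity gives $\omega\|(\nabla c(x)-J)y\|_1\le\sigma\|y\|$ for all $y$.

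A point $y\in\Omega$ has $y_i\ge0$ on $\underline{\mathcal A}$ and $y_i\le0$ on $\overline{\mathcal A}$. Hence

$$
\begin{aligned}
M(x,y)+E(x)&\ge p^Ty+\omega\|\nabla c(x)y\|_1 &&\text{(triangle inequality)}\\
&\ge(\mu+\nu)^Ty+\omega\big(\|Jy\|_1-\lambda^TJy\big)-\sigma\|y\| &&\text{(by (3) and the choice of }x)\\
&\ge\gamma\big(\|y_{\mathcal A}\|_1+\omega\|Jy\|_1\big)-\sigma\|y\| &&\text{(by (4))}\\
&\ge\sigma\|y\|. &&\blacksquare
\end{aligned}
$$

We can now prove the main result.

**Theorem 5.** *Under Assumption 1, there is $r>0$ with the following property. If*

$$
\|x^k-x^*\|\le\min\{r,\Delta^k\} \tag{11}
$$

*holds at some iteration $k=\bar k$ of Algorithm 1, then every step from $\bar k$ onward is accepted, and $x^k\to x^*$ superlinearly. If (5) holds, the convergence is quadratic.*

*Proof.* The function $\phi$ is locally Lipschitz and $E(x)=o(\|x\|)$. We can thus choose $L,r>0$ so that, for $\|x\|\le r$, Lemma 4 applies and

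$$
\phi(x)\le L\|x\|,\qquad 4(1+L/\sigma)E(x)\le\sigma\|x\|. \tag{12}
$$

Suppose that (11) holds at iteration $k$, and write $x=x^k$, $y=y^k$, and $E=E(x)$. The origin is feasible for (6), so $M(x,y)\le E$. Applying (10) to the pairs $(x,y)$ and $(x,x)$, and then using (12), we obtain

$$
\|y\|\le\frac{2E}{\sigma}\le\frac{\|x\|}{2},\qquad
\pi^k\ge\phi(x)-E\ge\sigma\|x\|-2E\ge\frac{\sigma\|x\|}{2}. \tag{13}
$$

Moreover, $-M(x,y)\le E$ by (10), and $\phi(y)\le L\|y\|\le2LE/\sigma$. If $x\ne0$, it follows that

$$
1-\rho^k=\frac{\phi(y)-M(x,y)}{\pi^k}\le\frac{(1+2L/\sigma)E}{\sigma\|x\|-2E}\le\frac12,
$$

where the last inequality is a rearrangement of (12). If $x=0$, then $y=0$ and $\rho^k=1$.

By (7), we have $x^{k+1}=y$ and $\Delta^{k+1}\ge\Delta^k$, so (11) holds at iteration $k+1$. By induction,

$$
\|x^{k+1}\|\le\frac2\sigma E(x^k)\le\frac12\|x^k\|\qquad\text{for all }k\ge\bar k.
$$

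Thus $x^k\to0$, and (9) gives both rates. ∎

Theorem 5 contains Theorem 6 of Kim and Wright (2014). They require that $x^{\bar k}$ be sufficiently close to $x^*$ and that $\Delta^{\bar k}$ be at least twice the distance between the two points. This implies (11), whether that distance is Euclidean or $\ell_\infty$. We did not use their further hypothesis that $x^*$ is an accumulation point. We also used only that the active gradients span $\mathbb R^n$, so overdetermined solutions are covered as well.

Continuous differentiability alone does not give a quadratic rate. Take $n=m=1$, $p=0$, $\Omega=[-1,1]$, and $c(x)=x+|x|^{3/2}$. Assumption 1 holds at $0$, but the trial point from a small $x\in(0,\Delta^k]$ is $x^{3/2}/(2+3\sqrt x)$.

## 4 Removing the Condition on the Trust-Region Radius

Theorem 5 keeps a radius condition and drops the accumulation hypothesis. We now show that one may do the opposite. The conclusion parallels results of Zhang (1989) and Luo et al. (2024) for related algorithms. As in the latter paper, we use monotonicity of $\phi$ to confine the iterates.

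**Corollary 6.** *If an accumulation point $x^*$ of $\{x^k\}$ satisfies Assumption 1, then $x^k\to x^*$ superlinearly, and quadratically if (5) holds.*

*Proof.* We keep the normalization and constants of Subsection 3.3. It suffices to show that (11) holds for some $k$, so suppose that $\Delta^k<\|x^k\|$ whenever $\|x^k\|\le r$. For these $k$, (10) and (12) give

$$
\phi(x^k)\ge\phi(x^k)-M(x^k,0)\ge\sigma\|x^k\|-2E(x^k)\ge\tfrac12\sigma\|x^k\|. \tag{14}
$$

Since $0$ is an accumulation point, there is $K$ with $\|x^K\|\le r/2$ and $\phi(x^K)\le\sigma r/4$. If $k\ge K$ and $\|x^k\|\le r/2$, then $\|x^{k+1}\|\le\|x^k\|+\Delta^k\le r$. Thus (14) applies at $k+1$ and yields

$$
\|x^{k+1}\|\le2\phi(x^{k+1})/\sigma\le2\phi(x^K)/\sigma\le r/2 .
$$

Hence $\|x^k\|\le r/2$ for all $k\ge K$. Now (8), with $y=0$ and $R=\|x^k\|$, combines with (14) to give $\pi^k/\Delta^k\ge\sigma/2$ for all $k\ge K$. This contradicts Lemma 2. ∎

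## 5 Conclusions

We have derived the quadratic convergence theorem of Kim and Wright from inequality (10), evaluated at two points. The proof uses the triangle inequality, equivalence of norms, and a Taylor estimate. It bounds each new error by a fixed multiple of the linearization error at the solution, so the rate follows directly from the smoothness of $c$. The only optimality property it needs from the trial point is that its model value does not exceed that of $x^*$.
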